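\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fakepar}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Ur}{\mathbin{\mathsf{U}^{0}}}
\newcommand{\fw}{{\triangleright}}
\newcommand{\bk}{{\triangleleft}}
\newcommand{\intg}{\mathit{int}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\PV}{\mathit{PV}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\EXPSPACE}{\textup{EXPSPACE}}

\title{\textsc{Persistent Variability and the Decidability of Metric Temporal Logic}}
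\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric Temporal Logic (MTL) is undecidable over dense time, but it becomes decidable if we bound either the number of events per time unit or the length of time. Which other restrictions on the timing of events have this effect?

We answer this question for infinite timed words under the continuous semantics, with integer constants, and for arbitrary restrictions on the timestamps alone. The answer rests on \emph{persistent variability}, which counts only activity that recurs at the same fractional times throughout a long window. Over every class of timings whose persistent variability is infinite, MTL satisfiability is undecidable. Under a given bound on persistent variability, at a scale greater than twice the horizon of the formula, satisfiability is \EXPSPACE-complete, even with past operators and with infinitely many bursts of arbitrarily many events. Finally, MTL is decidable over a class of timings if and only if monadic second-order logic with distance constraints is. This happens exactly when the class has finite persistent variability and an associated problem on untimed B\"uchi automata is decidable.
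\end{abstract}

\section{The Limits of Bounding Variability}\label{sec:intro}

Metric Temporal Logic (MTL)~\cite{Koy90} can require that a response come exactly one time unit after a request. Over dense time, this suffices to copy arbitrarily long sequences of events from one time unit to the next, and so to make satisfiability undecidable~\cite{AH93}. One remedy leaves the logic intact and restricts its models. A model has \emph{variability bounded by $v/V$} if at most $v$ events occur in any $V$ time units. Over such models, satisfiability is \EXPSPACE-complete~\cite{FR08}. The same complexity results if we allow any variability but bound the length of time~\cite{ORW09}.

Furia and Spoletini~\cite{FS} proposed to exploit bounded variability without loss of generality: establish first that all models of a specification have bounded variability, and then use the algorithms that assume it. They showed that the first step is undecidable over dense time. Their program raises a prior question. Is bounded variability the right thing to ask of the models, or would much less do?

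Consider a controller that serves arbitrarily many interrupts during the first ten seconds of every minute, and sees only a periodic clock signal for the other fifty. Neither its variability nor its running time is bounded. Nevertheless, a property that looks only a few seconds ahead cannot copy one burst into the next, and we shall see that such properties are decidable. In contrast, allowing a mere $\log\log n$ events in the $n$-th time unit, for large $n$, is already fatal.

This paper identifies the quantity that separates the two cases. Lay out $T$ consecutive time units as the rows of a rectangle. A vertical band of the rectangle is \emph{busy} at scale $V$ if it has an event in every $V$ consecutive rows. The class $\PV(v,V,T)$ consists of the timings in which each successive rectangle has at most $v$ disjoint busy bands. A class $\Ccal$ of timings has \emph{finite persistent variability} if, for every $V$, it is contained in some $\PV(v,V,T)$.

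We prove three results. They concern infinite timed words, the continuous semantics, and integer constants. A class restricts only the timestamps, and formulas may label the events freely.
\begin{enumerate}
\item If $\Ccal$ does not have finite persistent variability, then satisfiability of future MTL over $\Ccal$ is undecidable (Theorem~\ref{th:undec}). We assume nothing else about $\Ccal$: it need not be definable or closed under any operation, and it may consist of a single timing.
\item Satisfiability of MTL with past over $\PV(v,V,T)$ is \EXPSPACE-complete, provided $V$ exceeds twice the formula's horizon, which is the sum of its nested constants (Theorem~\ref{th:expspace}).
\item For every class $\Ccal$, future MTL is decidable over $\Ccal$ iff monadic second-order logic (MSO) with distance constraints is. Both are decidable iff $\Ccal$ has finite persistent variability and one can decide whether a B\"uchi automaton accepts the untimed encoding of some member of $\Ccal$ (Theorem~\ref{th:collapse}).
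\end{enumerate}
Thus the classes $\PV(v,V,T)$ cover, scale by scale, every restriction on timing that makes MTL decidable. They include bounded variability and bounded time, and the extra generality costs nothing in complexity. The results also support the program of~\cite{FS} in one respect: a formula that is satisfiable over \emph{any} class with decidable MTL has some model of bounded variability (Corollary~\ref{cor:complete}).

\subsection{Related Work}\label{sec:related}

The closest results are the two semantic restrictions already mentioned. Wilke~\cite{Wil94} studied timed automata and monadic logic under bounded variability, and Furia and Rossi~\cite{FR08} settled the complexity of MTL in that setting. Ouaknine, Rabinovich, and Worrell~\cite{ORW09} proved that, over bounded time, MTL is \EXPSPACE-complete and MSO with order and $+1$ is decidable. We borrow their idea of stacking unit intervals and reading them in parallel. Our algorithm stacks a bounded number of intervals at a time, and joins the stacks along cuts that depend on the model. These works give sufficient conditions for decidability. We know of no earlier necessary condition for MTL that applies to arbitrary classes of timings.

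A complementary line of work restricts the syntax, by banning punctual intervals~\cite{AFH96} or by limiting their use~\cite{BMOW07,BMOW08}; see~\cite{HKMMP26} for recent tool support. The flat fragments of~\cite{BMOW07,BMOW08} also confine the difficult part of a model, but to a bounded total duration, whereas our bursts may recur forever. Henzinger and Raskin~\cite{HR00} showed that undecidability can survive without exact copies of timestamps. Our lower bound likewise relies on interleaving instead of equality.

Our first two theorems follow the pattern of Seese's~\cite{See91} and Courcelle's~\cite{Cou90} theorems on graphs: either there are large grids, or there are small separators. Akshay, Gastin, and Krishna~\cite{AGK18} apply tree-width to the constraints that a timed system checks along a run. The relation ``at most one time unit apart'' defines unit interval graphs, whose clique-width and MSO theory are studied in~\cite{Loz11,DS20}. These results do not give a lower bound for a logic as weak as future MTL, and our proofs do not use them.

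\section{Timed Words and Persistent Variability}\label{sec:words}

A \emph{timing} is an infinite set $X\subseteq\Rp$ that contains $0$ and has finitely many elements in every bounded interval. Its elements are \emph{events}. A \emph{timed word} over a finite alphabet $\Pcal$ of propositions is a timing in which every event is labeled by a nonempty subset of $\Pcal$. A \emph{class} is any set of timings.

For a real $s\geq0$ and an integer $T\geq1$, the \emph{window} $(s,T)$ is the interval $[s,s+T)$. An instant $s+r+x$ of the window, with $r\in\N$ and $x\in[0,1)$, has \emph{row} $r$ and \emph{phase} $x$. The windows $(jT,T)$, for $j\in\N$, are the \emph{frames} of length $T$.

\begin{definition}\label{def:pv}
Fix a timing $X$, a window $(s,T)$, and an integer \emph{scale} $V$ with $1\leq V\leq T$. A \emph{lull} of a nonempty interval $I\subseteq[0,1)$ is an integer $q$, with $0\leq q\leq T-V$, such that no event in rows $q,\ldots,q+V-1$ has its phase in $I$. The interval is \emph{busy} if it has no lull. The \emph{persistent variability} $\beta_X(s,V,T)$ is the largest number of pairwise disjoint busy intervals. Let
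\[
\PV(v,V,T)=\{X : \beta_X(jT,V,T)\leq v \text{ for all } j\in\N\}.
\]
A class $\Ccal$ has \emph{finite persistent variability} if for every $V$ there are $v$ and $T\geq V$ such that $\Ccal\subseteq\PV(v,V,T)$. Otherwise its persistent variability is \emph{infinite}.
\end{definition}

For $T=V$, the number $\beta_X(s,V,T)$ just counts the distinct phases of the events in the window. Larger values of $T$ discount activity that does not last. The alignment of the frames is a matter of convenience, as the next lemma shows.

\begin{lemma}\label{lm:shift}
If $X\in\PV(v,V,T)$, then $\beta_X(s,V,2T)\leq v+1$ for every real $s\geq0$.
\end{lemma}
\begin{proof}
Let $n=\lceil s\rceil$. The integers $n,\ldots,n+2T-2$ include $jT,\ldots,jT+T-1$ for some $j$. Take disjoint busy intervals $I$ of the window $(s,2T)$. For at most one of them, $s+I$ has points both below $n$ and at or above $n$. For each of the others, the fractional parts of $s+I$ form an interval $I'$, and these intervals are disjoint. The sets $s+I+r$, for $0\leq r<2T$, are the sets $I'+m$ for $2T$ consecutive integers $m$ that include $n,\ldots,n+2T-2$. Hence $I'$ is busy in frame $j$.
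\end{proof}

A \emph{cut} of a window consists of a finite set of phases, called \emph{marks}, together with a lull $q_I$ for each connected component $I$ of the set of unmarked phases.

\begin{lemma}\label{lm:cut}
$\beta_X(s,V,T)\leq v$ iff the window $(s,T)$ has a cut with at most $v$ marks.
\end{lemma}
\begin{proof}
Given such a cut and $v+1$ disjoint intervals, one of the intervals contains no mark. It lies within a component and inherits its lull.

Conversely, let $x_1$ be least such that $[0,x_1]$ is busy, and let $x_{i+1}$ be least such that $(x_i,x_{i+1}]$ is busy, for as long as there are such phases. A busy interval stays busy if we end it at the largest phase of an event that it contains. Therefore the minima are attained at phases of events, and no component of the complement of $\{x_1,x_2,\ldots\}$ is busy. The intervals $[0,x_1],(x_1,x_2],\ldots$ are disjoint, so there are at most $v$ of them.
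\end{proof}

The marks $x_1,x_2,\ldots$ of this proof, with the least lull of each component, form the \emph{canonical cut}.

Given a cut, an event with phase in a component $I$ is \emph{early} if its row is less than $q_I$, and \emph{late} if its row is at least $q_I+V$. Every other event of the window is \emph{marked}, that is, its phase is a mark. Number the marks and components together from left to right. The \emph{color} of an event consists of its row and the number of the mark or component that contains its phase. A marked event is identified by its color.

\begin{lemma}\label{lm:separation}
Let $t$ be early and $t'$ late for a cut of $(s,T)$. Then $t<s+T-V$ and $t'\geq s+V$. The colors of $t$ and $t'$ determine how $t'-t$ compares with each integer in $[-V,V]$.
\end{lemma}
\begin{proof}
The inequalities follow from $0\leq q_I\leq T-V$. If the two phases lie in the same component, the rows differ by at least $V+1$, so $t'-t>V$. Otherwise the colors give the rows and the order of the phases, and these determine all comparisons of $t'-t$ with integers.
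\end{proof}

\section{MTL and MSO}\label{sec:logics}

\fakepar{Syntax.}
The formulas of \emph{MTL with past} are
\[
\phi ::= \top \mid p \mid \neg\phi_1 \mid \phi_1\land\phi_2 \mid \phi_1\U_J\phi_2 \mid \phi_1\Si_J\phi_2,
\]
where $p\in\Pcal$ and $J$ is an interval with endpoints in $\N\cup\{\infty\}$, written in binary. \emph{Future MTL} omits $\Si$. We omit the subscript $(0,\infty)$, and write $=d$ for $[d,d]$. The \emph{horizon} $H(\phi)$ is $0$ for atoms. For a compound formula it is the largest horizon of the arguments, plus the largest finite endpoint of $J$ if the operator is $\U_J$ or $\Si_J$.

\fakepar{Semantics.}
We use the continuous semantics, so formulas are evaluated at all $t\in\Rp$. A proposition $p$ holds at $t$ iff $t$ is an event whose label contains $p$. The formula $\phi_1\U_J\phi_2$ holds at $t$ iff $\phi_2$ holds at some $u>t$ with $u-t\in J$, and $\phi_1$ holds throughout $(t,u)$. Symmetrically, $\phi_1\Si_J\phi_2$ holds at $t$ iff $\phi_2$ holds at some $u\in[0,t)$ with $t-u\in J$, and $\phi_1$ holds throughout $(u,t)$. A \emph{model} of $\phi$ is a timed word where $\phi$ holds at $0$. A formula is \emph{satisfiable over $\Ccal$} if it has a model whose timing is in $\Ccal$. The alphabet is part of the input.

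The formula $\alpha=\bigvee_{p\in\Pcal}p$ holds exactly at events. We write $\Diamond_J\phi$ for $\top\U_J\phi$, with the extra disjunct $\phi$ if $0\in J$, and $\Box_J\phi$ for $\neg\Diamond_J\neg\phi$. For $\Diamond$ and $\Box$, a missing subscript means $[0,\infty)$. Finally, $\phi_1\Ur\phi_2$ stands for $\phi_2\lor(\phi_1\land(\phi_1\U\phi_2))$.

\fakepar{Monadic second-order logic.}
MSO formulas quantify over events and sets of events. Their atoms are $t\in Z$, $t'-t\leq c$, and $t'-t<c$, for integers $c$. A sentence is \emph{satisfiable over $\Ccal$} if it is true of some timing in $\Ccal$. Propositions can be treated as existentially quantified sets. MSO can also describe the accepting runs of a timed automaton, since a clock value is the distance from the last reset. It therefore expresses the failure of language inclusion between timed automata.

The next fact is known; see~\cite{DHV07} for the elimination of real variables over timed words. We include a proof by test points in the style of~\cite{LW93}.

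\begin{lemma}\label{lm:mtl-to-mso}
From a formula $\phi$ of MTL with past one can compute an MSO sentence that is true of exactly the timings of the models of $\phi$.
\end{lemma}
\begin{proof}
Writing out the semantics gives a formula with additional variables ranging over $\Rp$, whose atoms compare differences of variables with integers. We eliminate the real quantifiers, innermost first.

Consider $\exists x\,\theta$, where $\theta$ has no real quantifiers and its constants lie in $[-h,h]$. Fix the other free variables. Let $Y$ be the set of all $z+d$, where $d\in[-h,h]$ is an integer and $z$ is an event or the value of another free real variable. This set is locally finite and contains $0$. The truth of $\theta$, as a function of $x$, is constant between consecutive points of $Y$. Hence $\exists x\,\theta$ holds iff $\theta$ holds at, or immediately after, some $z+d\geq0$ in $Y$. Substituting $z+d$ for $x$ preserves the form of the atoms. So does substituting a point immediately after $z+d$: both $x-z'\leq c$ and $x-z'<c$ become $z-z'<c-d$, and both $z'-x\leq c$ and $z'-x<c$ become $z'-z\leq c+d$.
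\end{proof}

\section{The Complexity of MTL under Persistent Variability}\label{sec:complexity}

Section~\ref{sec:infinite} turns many busy intervals into a grid. Section~\ref{sec:bounded} turns cuts with few marks into an algorithm.

\subsection{Infinite Persistent Variability}\label{sec:infinite}

\begin{theorem}\label{th:undec}
If a class $\Ccal$ has infinite persistent variability, then satisfiability of future MTL over $\Ccal$ is $\Sigma^0_1$-hard.
\end{theorem}

Fix a scale $V$ such that $\Ccal$ is contained in no $\PV(v,V,T)$. We cannot choose the timestamps, and there may be no two events at an integer distance. What we can find are rows of events that interleave after an integer shift.

\begin{lemma}\label{lm:grid}
For all $m,n\geq1$, some $X\in\Ccal$ contains events $e_{i,a}$, for $0\leq i<m$ and $0\leq a<n$, as follows. There are integers $k_0<\cdots<k_{m-1}$ with $d_i=k_{i+1}-k_i<2V$ such that $k_i\leq e_{i,0}<\cdots<e_{i,n-1}<k_i+1$ and, for $i<m-1$,
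\[
e_{i,0}<e_{i+1,0}-d_i<e_{i,1}<e_{i+1,1}-d_i<\cdots<e_{i,n-1}<e_{i+1,n-1}-d_i .
\]
\end{lemma}
\begin{proof}
Take $T=mV$. Some $X\in\Ccal$ has a frame $(s,T)$ with at least $mnV^m$ disjoint busy intervals. For each such interval $I$ and each $i<m$, choose a row $\rho_I(i)\in[iV,(i+1)V)$ that has an event with phase in $I$. There are only $V^m$ possible functions $\rho_I$, so $mn$ of the intervals share the same function $\rho$. Call them $I_0,\ldots,I_{mn-1}$ from left to right. Let $k_i=s+\rho(i)$, and let $e_{i,a}$ be an event in $k_i+I_{am+i}$. For $i<m-1$ we have $am+i<am+i+1<(a+1)m+i$, which gives the interleaving.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
We reduce from rectangle tiling. An instance has a finite set of tiles, a horizontal and a vertical compatibility relation, and sets of tiles allowed on the left, right, top, and bottom borders. The question is whether some finite nonempty rectangle can be tiled. This is $\Sigma^0_1$-complete, because the lines of a tiling can encode the configurations of a halting Turing machine; see~\cite{vEB97}.

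\textbf{The formula.}
Some events are \emph{selected}, and carry the proposition $\sel$ and exactly one \emph{tag}. The other events carry only a filler proposition. A tag consists of a tile, three flags \emph{first}, \emph{last}, and \emph{top}, and a \emph{shift} $d\in\{0,\ldots,2V-1\}$. We allow only tags whose tile is a left, right, or top tile if the corresponding flag is set, and a bottom tile if $d=0$. The formula $\phi$ states these conventions and three more requirements.
\begin{enumerate}
\item Some selected event is flagged \emph{first} and \emph{top}, and $\Diamond\Box\neg\sel$.
\item If a selected event is not flagged \emph{last}, then there is a next selected event. It is not flagged \emph{first}, it has the same shift and \emph{top} flag, and its tile is horizontally compatible with the current one.
\item Let $\lambda$ be a tag with shift $d\geq1$, and let $Q=\neg\sel\land\neg\Diamond_{=d}\sel$. Then
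\begin{equation}\label{eq:vertical}
\Box\Big(\lambda\Rightarrow Q\U\big(\neg\sel\land\Diamond_{=d}\mathit{below}_\lambda\land\mathit{more}_\lambda\big)\Big).
\end{equation}
Here $\mathit{below}_\lambda$ is the disjunction of the tags that have the same \emph{first} and \emph{last} flags as $\lambda$ and whose tile may be placed below that of $\lambda$. The formula $\mathit{more}_\lambda$ is $\top$ if $\lambda$ is flagged \emph{last}, and $Q\U(\sel\land\neg\Diamond_{=d}\sel)$ otherwise.
\end{enumerate}
The first two requirements need only untimed operators.

\textbf{From a model to a tiling.}
Take any model of $\phi$. It has finitely many selected events. By requirement~2, every event flagged \emph{first} starts a \emph{line} $e_0,\ldots,e_{n-1}$ of consecutive selected events, of which only $e_{n-1}$ is flagged \emph{last}. The line has a common shift $d$ and respects the horizontal, left, and right constraints.

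Suppose $d\geq1$. Let $u_a$ witness the outer until of~\eqref{eq:vertical} at $e_a$. Then $f_a=u_a+d$ is a selected event, and there is no selected event in $(e_a+d,f_a)$. For $a<n-1$, the witness of $\mathit{more}_\lambda$ at $u_a$ is the first selected event after $e_a$, namely $e_{a+1}$. Hence there is no selected event in $(f_a,e_{a+1}+d]$ either. It follows that $f_0,\ldots,f_{n-1}$ are consecutive selected events. Their flags make them a line. This line starts later than $e_0$, has the same length, and may be placed below the given one.

Start from a line flagged \emph{top} and repeat this step. Since there are finitely many lines, we reach one with shift $0$. The lines visited form a tiling.

\textbf{From a tiling to a model over $\Ccal$.}
Given a tiling with $m$ lines of length $n$, select the events $e_{i,a}$ of Lemma~\ref{lm:grid}. Give $e_{i,a}$ the tile at position $(i,a)$, the flags of that position, and the shift $d_i$, or $0$ if $i=m-1$. Requirements~1 and~2 hold. Within $[k_i,k_i+1)$, the formula $\sel$ holds exactly at the $e_{i,a}$, and $\Diamond_{=d_i}\sel$ holds exactly at the $e_{i+1,a}-d_i$. These instants alternate, so~\eqref{eq:vertical} holds.
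\end{proof}

\subsection{Bounded Persistent Variability}\label{sec:bounded}

\begin{theorem}\label{th:expspace}
The following problem is \EXPSPACE-complete: given a formula $\phi$ of MTL with past and integers $v,V,T$ in binary, with $2H(\phi)<V\leq T$, decide whether $\phi$ is satisfiable over $\PV(v,V,T)$. If it is, then $\phi$ has a model with variability bounded by $v'/1$, where $v'$ is at most doubly exponential in the size of the input.
\end{theorem}
\begin{proof}
Lemmas~\ref{lm:graph} and~\ref{lm:space} give the upper bound and the bound on $v'$. Lemma~\ref{lm:hard} gives hardness.
\end{proof}

Write $H=H(\phi)$. We first express satisfaction by local conditions. We then show that two partial solutions can be joined along a cut if they agree on exponentially many bits, however many events they contain.

\fakepar{Core formulas.}
A \emph{core formula} is built from $\top$, the propositions, and an atom $\intg$ that holds exactly at the integers. It uses Boolean connectives, untimed $\U$ and $\Si$, and two \emph{shifts}: $\fw\psi$ holds at $t$ iff $\psi$ holds at $t+1$, and $\bk\psi$ holds at $t$ iff $t\geq1$ and $\psi$ holds at $t-1$.

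\begin{lemma}\label{lm:core}
One can construct, in exponential time, a core formula $\phi^*$ equivalent to $\phi$ that has at most exponentially many distinct subformulas and at most $H$ nested shifts. In any timed word, each subformula of $\phi^*$ has constant truth value on every open interval that contains no integer and no point $t+d$, where $t$ is an event and $d\in[-H,H]$ is an integer.
\end{lemma}
\begin{proof}
Split each $J\setminus\{0\}$ into its interior and its endpoints, and apply the following equivalences:
\begin{align*}
\psi_1\U_{=a}\psi_2 &\equiv \neg\Diamond_{(0,a)}\neg\psi_1\land\fw^a\psi_2,\\
\psi_1\U_{(a,b)}\psi_2 &\equiv \neg\Diamond_{(0,a)}\neg\psi_1\land\fw^a\psi_1\land\fw^a\big((\psi_1\U\psi_2)\land\Diamond_{(0,b-a)}\psi_2\big),\\
\Diamond_{(0,b)}\psi &\equiv \textstyle\bigvee_{0\leq i<b}\fw^i\Diamond_{(0,1)}\psi\ \lor\ \bigvee_{0<i<b}\fw^i\psi,\\
\Diamond_{(0,1)}\psi &\equiv \big(\neg\intg\U(\neg\intg\land\psi)\big)\\
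&\qquad\lor\Big(\neg\intg\land\big((\neg\intg\U(\intg\land\psi))\lor\fw(\neg\intg\Si(\neg\intg\land\psi))\big)\Big).
\end{align*}
In the second line, omit the first two conjuncts if $a=0$, and omit $\Diamond_{(0,b-a)}\psi_2$ if $b=\infty$. The last equivalence distinguishes witnesses before, at, and after the next integer. Past operators are handled by the mirror images. An operator with largest finite endpoint $c$ contributes $O(c+1)$ distinct subformulas and at most $c$ nested shifts.

The second claim follows by induction, with the number of nested shifts in place of $H$. A shift moves the points of change by one unit. If $\psi_1$ and $\psi_2$ are constant on an open interval, so are $\psi_1\U\psi_2$ and $\psi_1\Si\psi_2$.
\end{proof}

\fakepar{Local conditions.}
Let $F$ consist of the subformulas of $\phi^*$, the propositions, and $\intg$. A \emph{labeling} is a map $f$ from $\Rp$ to subsets of $F$ that changes finitely often in each bounded interval. Write $\psi(t)$ for $\psi\in f(t)$, and $\psi(t^-)$ and $\psi(t^+)$ for the one-sided limits. The \emph{events} of $f$ are the instants where it contains a proposition. The \emph{local conditions} are as follows.
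\begin{enumerate}
\item Each $f(t)$ respects the Boolean connectives, $\intg(t)$ holds iff $t\in\N$, and $f(t^+)$ contains no proposition.
\item $(\fw\psi)(t)\Leftrightarrow\psi(t+1)$ and $(\bk\psi)(t+1)\Leftrightarrow\psi(t)$, for the shifts in $F$.
\item For $\chi=\psi_1\U\psi_2$ in $F$, we have $\chi(t)\Leftrightarrow\chi(t^+)$ and
\[
\chi(t^-)\Leftrightarrow\psi_1(t^-)\land\big(\psi_2(t^-)\lor\psi_2(t)\lor(\psi_1(t)\land\chi(t))\big).
\]
For $\psi_1\Si\psi_2$, the same holds with $t^-$ and $t^+$ exchanged. Clauses that mention $t^-$ apply only to $t>0$.
\end{enumerate}
The \emph{initial conditions} say that $0$ is an event, that $f(0)$ contains $\phi^*$ and no $\Si$-formula, and that no $\bk$-formula occurs on $[0,1)$. The \emph{fairness formulas} are $\alpha$, and $\neg\chi\lor\psi_2$ for each $\chi=\psi_1\U\psi_2$ in $F$. A labeling is \emph{fair} if each of them holds at arbitrarily late instants.

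\begin{lemma}\label{lm:local}
A labeling is fair and satisfies the local and initial conditions iff it gives the truth values of $F$ in a model of $\phi$.
\end{lemma}
\begin{proof}
The truth values in a model satisfy all the conditions. Conversely, the propositions in such a labeling define a timed word, and we show by induction that all labels are correct. This is immediate for Boolean connectives and shifts. For $\Si$, condition~3 determines the label from its value at $0$, one point of change after another.

For $\chi=\psi_1\U\psi_2$, choose a divergent sequence $0=y_0<y_1<\cdots$ such that $f$ is constant on each $(y_k,y_{k+1})$. By condition~3, the label $\chi$ has a single value $g_k$ on $[y_k,y_{k+1})$, and $g_k$ satisfies a recurrence in terms of $g_{k+1}$. The true values satisfy the same recurrence. If $\chi$ is true at $y_k$, backward induction from its witness shows that $g_k$ holds. If $g_k$ holds but $\chi$ is false at $y_k$, the recurrence forces the same situation at $k+1$, with $\psi_2$ false on $(y_k,y_{k+1}]$. Then $\neg\chi\lor\psi_2$ fails forever in $f$, contrary to fairness.
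\end{proof}

\fakepar{Patterns and interfaces.}
A \emph{pattern} is a labeling of $[0,T)$ or $[0,2T)$ that satisfies all instances of the local conditions that refer only to its domain. Consider a cut, at scale $V$, of one frame of a pattern. Its \emph{pivots} are the marks and the phase $0$. They divide the remaining phases into open intervals, called \emph{arcs}. An arc contained in the component $I$ has \emph{cut row} $q_I+H$. The cut is \emph{stable} if it has at most $v$ marks and, on each arc, the pattern is constant in the cut row.

The \emph{interface} of a stable cut records:
\begin{itemize}
\item the number of marks, whether $0$ is a mark, and the sequence of lulls;
\item for each row and pivot, the labels $f(t^-)$, $f(t)$, and $f(t^+)$ at the corresponding instant $t$, except for $f(t^-)$ at the start of the frame.
\end{itemize}
It does not record the real values of the marks. It does determine the labels in the cut rows, since these are right limits at pivots.

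\begin{lemma}\label{lm:splice}
Let $g$ and $g'$ be patterns on $[0,T)$ with the same stable cut and the same interface. Define their \emph{splice} $h$ to equal both at pivot phases and, on each arc, to equal $g$ up to the cut row and $g'$ from the cut row on. Then $h$ is a pattern, and the given cut is a cut of $h$. Moreover, $h$ agrees with $g$ in the first row and with $g'$ in the last.
\end{lemma}
\begin{proof}
The map $h$ is well defined because $g$ and $g'$ agree in the cut rows and at pivots. Two instants $t$ and $t+1$ have either a pivot phase, or a phase in the same arc. In the latter case their rows are both at most, or both at least, the cut row. So each instance of condition~2 for $h$ is an instance for $g$ or for $g'$. Conditions~1 and~3 concern only the labels at $t^-$, $t$, and $t^+$. Within an arc, all three come from the same pattern. At a pivot, $g$ and $g'$ agree on all three. Each $q_I$ remains a lull, because it is a lull in both patterns. The last claim holds because the cut rows lie between $0$ and $T-1$.
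\end{proof}

Define a finite graph whose vertices are the interfaces. A vertex is \emph{initial} if it is the interface of a stable cut of a pattern on $[0,T)$ that satisfies the initial conditions. Every pattern on $[0,2T)$, with a stable cut in each frame, gives an edge from the first interface to the second. Its \emph{strip} consists of the instants of the first frame that have a pivot phase or lie in or after the cut row, and the instants of the second frame that have a pivot phase or lie in or before the cut row. The edge is labeled by the set of fairness formulas that hold somewhere in the strip. An infinite path is \emph{fair} if it starts at an initial vertex and every fairness formula occurs on infinitely many of its edges.

\begin{lemma}\label{lm:graph}
The formula $\phi$ is satisfiable over $\PV(v,V,T)$ iff the graph has a fair path.
\end{lemma}
\begin{proof}
Let $f$ give the truth values in a model over $\PV(v,V,T)$. By Lemma~\ref{lm:cut}, every frame has a cut with at most $v$ marks. Since $V\geq2H+1$, the rows within distance $H$ of a cut row belong to the lull. By Lemma~\ref{lm:core}, the cut is stable. The restrictions of $f$ to pairs of consecutive frames thus give a path from an initial vertex. Their strips are bounded and cover $[T,\infty)$, so the path is fair.

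Conversely, take a fair path. Let $P_{-1}$ be a pattern witnessing its initial vertex, and let $P_0,P_1,\ldots$ witness its edges. Applying one increasing bijection of $[0,1)$ to the phases in all rows of a pattern preserves the local conditions, the interfaces, and the edge label. We can therefore adjust $P_0,P_1,\ldots$ in turn, so that the marks in the first frame of $P_j$ coincide with those in the last frame of $P_{j-1}$.

Define $f$ on frame $j$ as the splice of the last frame of $P_{j-1}$ with the first frame of $P_j$. By Lemma~\ref{lm:splice}, the local conditions hold within each frame. They also hold across frames, because the last row of frame $j$ and the first row of frame $j+1$ both come from $P_j$. The first row of $f$ comes from $P_{-1}$, so the initial conditions hold. The strip of each $P_j$ appears unchanged in $f$, so $f$ is fair. By Lemma~\ref{lm:local}, $f$ describes a model of $\phi$. Every frame has a cut with at most $v$ marks, so the timing is in $\PV(v,V,T)$.
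\end{proof}

\begin{lemma}\label{lm:space}
The existence of a fair path is decidable in exponential space. Every edge and every initial vertex has a witnessing pattern with at most doubly exponentially many events.
\end{lemma}
\begin{proof}
An interface takes exponential space. Given a pattern with cuts, let $0=y_0<\cdots<y_k<y_{k+1}=1$ include the pivots and all phases where some row changes. Its \emph{column word} is $\gamma_0\gamma_0^+\cdots\gamma_k\gamma_k^+$. The letter $\gamma_i$ lists the labels of all rows at phase $y_i$, and $\gamma_i^+$ lists them on $(y_i,y_{i+1})$. We annotate the letters with the marks and lulls of the cuts. Each letter takes exponential space.

Every local condition concerns at most three consecutive letters or, at an integer instant, the last letter and the first two. Hence a finite automaton can check that a word is the column word of a witness for a given edge. It stores the first two and the last three letters read, its position in each interface, and the fairness formulas seen in the strip. It also checks the lulls and the cut rows letter by letter. Any accepted word describes a pattern, for any increasing choice of the $y_i$. Initial vertices are treated in the same way.

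The states of this automaton take exponential space. So we can test edges in nondeterministic exponential space, and a shortest witness has at most doubly exponential length. A fair path exists iff some cycle reachable from an initial vertex carries all the fairness formulas. We guess the path and the cycle one edge at a time, and apply Savitch's theorem.
\end{proof}

If we use such short witnesses in Lemma~\ref{lm:graph}, every frame of the resulting model has at most doubly exponentially many events. This gives the bound on $v'$.

\begin{lemma}\label{lm:hard}
The problem of Theorem~\ref{th:expspace} is \EXPSPACE-hard.
\end{lemma}
\begin{proof}
Satisfiability of future MTL over integer timestamps, with formulas evaluated at events, is \EXPSPACE-hard~\cite{AH93}. Given an instance, let $\alpha_0$ be the disjunction of its propositions, and add a filler proposition to the alphabet. Replace each $\psi_1\U_J\psi_2$ by $(\alpha_0\Rightarrow\psi_1)\U_J(\alpha_0\land\psi_2)$, and add the conjuncts $\alpha_0$, $\Box\Diamond\alpha_0$, and $\Box(\alpha\Rightarrow\neg\alpha\U_{=1}\alpha)$. The result is satisfiable iff the instance is. All its models have the timing $\N$, which belongs to $\PV(1,V,V)$ for every $V$.
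\end{proof}

\begin{remark}
Some relation between $V$ and $\phi$ is necessary in Theorem~\ref{th:expspace}. The class $\PV(0,1,2)$ contains all timings whose events lie in the intervals $[2n,2n+1)$. These have unbounded persistent variability at scale $2$, so Theorem~\ref{th:undec} applies to formulas of unrestricted horizon.
\end{remark}

\section{From MTL to MSO}\label{sec:mso}

Finite persistent variability cannot by itself imply decidability, because a class may be uncomputable. For example, the single timing $\{2n:n\in\N\}\cup\{2n+1:n\in K\}$ has bounded variability, and the formulas $\Diamond_{=2n+1}\alpha$ test membership in an arbitrary set $K$. We now show that the only remaining obstacle concerns untimed words, and that it is the same for MTL and for MSO.

Fix an integer $L\geq1$ and a timing $X$. The \emph{anchors} of $X$ are $a_0=0$ and $a_{j+1}=\min\{t\in X:t\geq a_j+L\}$. The \emph{blocks} $B_j=X\cap[a_j,a_j+L)$ partition $X$. At anchor $a_j$, the \emph{column} of a phase $x\in[0,1)$ is the set of integers $r\in[0,3L)$ such that $a_j+r+x\in X$. Let $W_j$ be the finite word that lists the nonempty columns by increasing phase, with a flag on its first letter. The \emph{view} of $X$ is
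\[
\view_L(X)=W_0W_1W_2\cdots .
\]
It is an $\omega$-word over a finite alphabet that depends only on $L$.

\begin{theorem}\label{th:collapse}
For every class $\Ccal$, the following are equivalent.
\begin{enumerate}
\item[(i)] Satisfiability of future MTL over $\Ccal$ is decidable.
\item[(ii)] Satisfiability of MTL with past over $\Ccal$ is decidable.
\item[(iii)] Satisfiability of MSO over $\Ccal$ is decidable.
\item[(iv)] $\Ccal$ has finite persistent variability, and it is decidable, given $L$ and a B\"uchi automaton, whether the automaton accepts $\view_L(X)$ for some $X\in\Ccal$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:mtl-to-mso} shows that (iii) implies (ii), which implies (i). Theorem~\ref{th:undec} and Lemma~\ref{lm:aut-to-mtl} show that (i) implies (iv).

Assume (iv), and let $\Phi$ be an MSO sentence with constants in $[-V,V]$, where $V\geq1$. Enumerate the pairs $(v,L)$ with $L\geq V$ until the automaton $\mathcal{A}_1$ of Lemma~\ref{lm:mso-to-aut} accepts no view of a member of $\Ccal$. The search terminates by Lemma~\ref{lm:shift}. Then $\Phi$ is satisfiable over $\Ccal$ iff the automaton $\mathcal{A}_2$ of Lemma~\ref{lm:mso-to-aut} accepts the view of some member of $\Ccal$.
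\end{proof}

\begin{lemma}\label{lm:aut-to-mtl}
Given $L$ and a B\"uchi automaton $\mathcal{A}$, one can compute a future MTL formula whose models have exactly the timings $X$ such that $\mathcal{A}$ accepts $\view_L(X)$.
\end{lemma}
\begin{proof}
We use propositions $A_k$, $R_{k,r}$, and $D_{k,\delta}$, where $k$ is a residue modulo $3$, $0\leq r<3L$, and $\delta$ is a transition of $\mathcal{A}$. Let $A=\bigvee_kA_k$. Require that the $A_k$ be mutually exclusive, that $A_0$ hold initially, and that
\[
\Box\big(A_k\Rightarrow\Box_{(0,L)}\neg A\land\Diamond_{=L}(\neg\alpha\Ur A_{k+1})\big).
\]
Then $A_k$ holds exactly at the anchors $a_j$ with $j\equiv k$. For fixed $k$, the windows $(a_j,3L)$ with $j\equiv k$ are disjoint.

Let $E_k=\bigwedge_r\neg R_{k,r}$. Require that the $R_{k,r}$ be mutually exclusive for each $k$, that $E_k\Ur A_k$ hold initially, and that
\[
\Box\Big(A_k\Rightarrow\bigwedge_{r<3L}\Box_{[r,r+1)}(\alpha\Rightarrow R_{k,r})\land\Diamond_{=3L}(E_k\Ur A_k)\Big).
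\]
Then $R_{k,r}$ holds exactly at the events in row $r$ of these windows. Consequently, $\Diamond_{=r}R_{k,r}$ holds at $t$ iff $t=a_j+x$, where $j\equiv k$, $x\in[0,1)$, and $r$ belongs to the column of $x$ at $a_j$.

The instants where $N=\bigvee_{k,r}\Diamond_{=r}R_{k,r}$ holds thus correspond, in order, to the positions of the view. The letter at such an instant is given by the formulas $\Diamond_{=r}R_{k,r}$, and its flag by $A$. Let
\[
\Delta_\delta=\bigvee_{k,r}\Diamond_{=r}(R_{k,r}\land D_{k,\delta}).
\]
Require that, whenever $N$ holds, exactly one $\Delta_\delta$ hold and $\delta$ read the current letter. At time $0$, the transition must leave an initial state. Each $\Delta_\delta$ must imply $\neg N\U\bigvee_{\delta'}\Delta_{\delta'}$, where $\delta'$ ranges over the transitions leaving the target of $\delta$. Finally, transitions into accepting states must occur at arbitrarily late instants.

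Every model of these requirements gives an accepting run on its view. Conversely, take an accepting run on $\view_L(X)$. If it reads a column of $W_j$ by transition $\delta$, label the events of that column by $D_{k,\delta}$, where $k\equiv j$. Windows with the same residue are disjoint, so each event receives at most one transition for each $k$. Together with the intended $A_k$ and $R_{k,r}$, this gives a model.
\end{proof}

The converse translation is harder. Consecutive factors $W_j$ describe overlapping sets of events, and a finite automaton cannot match the two descriptions. Cuts let us match only the marked events.

\begin{lemma}\label{lm:mso-to-aut}
Given $v$, $1\leq V\leq L$, and an MSO sentence $\Phi$ with constants in $[-V,V]$, one can compute B\"uchi automata $\mathcal{A}_1$ and $\mathcal{A}_2$ such that, for every timing $X$:
\begin{enumerate}
\item $\mathcal{A}_1$ accepts $\view_L(X)$ iff $\beta_X(a_j,V,L)>v$ for some $j$;
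\item if there is no such $j$, then $\mathcal{A}_2$ accepts $\view_L(X)$ iff $\Phi$ is true of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
By B\"uchi's theorem~\cite{Buc62}, it suffices to define both properties in monadic second-order logic over the view. A \emph{cell} is a position of the view together with a member $r$ of its column. A cell of $W_j$ denotes an event of the window $(a_j,3L)$. Quantification over cells, or sets of cells, reduces to quantification over positions, or $3L$-tuples of sets of positions.

\textbf{Within one factor.}
For two cells of $W_j$, their rows and the order of their positions determine how the difference of their events compares with any integer. The block $B_j$ is given by the cells with $r<L$. Disjoint busy intervals can be shrunk to have phases of events as endpoints. Hence $\beta_X(a_j,V,L)>v$ is definable in $W_j$, which gives $\mathcal{A}_1$. From now on, assume that this never happens.

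Say that $B_j$ is \emph{linked} to $B_{j+1}$ if $a_{j+1}<a_j+2L$. This means that $W_j$ has a cell with $L\leq r<2L$. In that case, $a_{j+1}$ is the earliest event denoted by a cell with $r\geq L$, and all of $B_{j+1}$ appears in $W_j$. Otherwise the two blocks are more than $L$ apart.

Equip each window $(a_j,L)$ with its canonical cut, which has at most $v$ marks. The rows and the order of phases in this window are definable from integer comparisons between the events of $B_j$. So are the successive marks, the least lulls, the colors, and the properties of being early, late, or marked. All of these are therefore definable in $W_j$. If $B_{j-1}$ is linked to $B_j$, they are also definable in $W_{j-1}$, with the same results.

\textbf{Representing events.}
Call a cell of $W_j$ \emph{active} if it denotes:
\begin{itemize}
\item an event of $B_j$ that is not early; or
\item an event of $B_{j+1}$ that is not late, where $B_j$ is linked to $B_{j+1}$; or
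\item an early event of $B_j$, where $j=0$ or $B_{j-1}$ is not linked to $B_j$.
\end{itemize}
This is a definable set of cells. Every event has an active cell, and only a marked event can have two. Those two cells are recognized by having the same block and the same color. Thus we can define when two active cells denote the same event.

\textbf{Comparing events.}
Any two events fall under one of the following cases.
\begin{enumerate}
\item[(a)] They have active cells in a common factor.
\item[(b)] They belong to the same block, and one is early and the other late.
\item[(c)] They belong to different blocks and are more than $V$ apart.
\end{enumerate}
Indeed, two events of one block that do not satisfy (b) are both not early or both not late, and so satisfy (a). Now let $t\in B_i$ and $t'\in B_j$, with $i<j$ and $t'-t\leq V$. Then $j=i+1$ and the blocks are linked. By Lemma~\ref{lm:separation}, $t$ is not early and $t'$ is not late. Hence both have active cells in $W_i$.

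We can define how the difference of the two events compares with each integer in $[-V,V]$. In case (a), use the common factor. In case (b), use the colors and Lemma~\ref{lm:separation}. If neither case applies, use the order of the blocks. To translate $\Phi$, let its variables range over active cells, and over sets of active cells closed under denoting the same event. This gives $\mathcal{A}_2$.
\end{proof}

The same argument extends the decidability part of Theorem~\ref{th:expspace} to MSO.

\begin{corollary}\label{cor:mso}
Given $v$, $1\leq V\leq T$, and an MSO sentence with constants in $[-V,V]$, it is decidable whether the sentence is satisfiable over $\PV(v,V,T)$.
\end{corollary}
\begin{proof}
Apply the construction of Section~\ref{sec:bounded} to $\phi=\top$ over one proposition. A \emph{code} is the concatenation, with separators, of the annotated column words of patterns $P_{-1},P_0,P_1,\ldots$ that witness a fair path. By the proof of Lemma~\ref{lm:space}, the codes form an effectively $\omega$-regular set. Splicing turns each code into a timing in $\PV(v,V,T)$, and every such timing arises from some code.

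Take the frames as blocks. In each $P_j$, call active the events of its last frame that are not late and, for $j\geq0$, those of its first frame that are not early. These represent exactly the events of the spliced timing, and only marked events are represented twice. Cases (a)--(c) in the proof of Lemma~\ref{lm:mso-to-aut} apply unchanged, with patterns as factors. So the sentence translates into an $\omega$-regular property of codes, whose emptiness is decidable.
\end{proof}

\section{Persistent Variability in Simple Cases}\label{sec:cases}

\fakepar{Recurring bursts.}
Suppose every frame of length $T$ has $V$ consecutive rows that contain at most $v$ events in total. Marking their phases gives a cut, so the timing is in $\PV(v,V,T)$. The other rows are unconstrained. This covers the controller of Section~\ref{sec:intro}. With $T=V$, it covers variability bounded by $v/V$. With $T=n+V$, it covers timings that are arbitrary before time $n$ and have variability bounded by $v/V$ afterwards, as in time-bounded verification.

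\fakepar{Growing bounds.}
No bound on variability that grows monotonically to infinity preserves decidability.

\begin{corollary}
Let $b:\N\to\N\setminus\{0\}$ tend to infinity. Future MTL is undecidable over the class of timings with at most $b(n)$ events in each $[n,n+1)$.
\end{corollary}
\begin{proof}
The class contains the timing $\{n+i/b(n):n\in\N,\ 0\leq i<b(n)\}$. Divide $[0,1)$ into $v+1$ equal half-open intervals. For every $T$, all of them are busy at scale $1$ in every sufficiently late frame. Apply Theorem~\ref{th:undec}.
\end{proof}

\fakepar{Drifting bursts.}
On the other hand, variability may grow arbitrarily fast in a decidable class. Let $\mathcal{D}$ consist of the timings that contain $\N$, have an event in every $(n,n+1)$, and whose non-integer events have strictly increasing fractional parts.

\begin{corollary}
Over $\mathcal{D}$, satisfiability of MTL with past is in \EXPSPACE, with no restriction on the horizon, and satisfiability of MSO is decidable.
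\end{corollary}
\begin{proof}
In a frame of length $2V$, mark the phase $0$ and the largest phase $x$ of an event in the first $V$ rows. The last $V$ rows are a lull for $(0,x)$, and the first $V$ rows are a lull for $(x,1)$. Hence $\mathcal{D}\subseteq\PV(2,V,2V)$ for every $V$.

Given $\phi$, let $\alpha_0$ be the disjunction of its alphabet, and add a proposition $\tick$. Conjoin $\phi$ with $\tick$ and with
\begin{gather*}
\Box\big(\tick\Rightarrow\alpha_0\land(\neg\tick\U_{=1}\tick)\land\Diamond_{(0,1)}\alpha\big),\\
\Box\big(\alpha\land\neg\tick\Rightarrow\Diamond_{=1}(\neg\alpha\land(\neg\alpha\Si\tick))\big).
\end{gather*}
The models of the conjunction are the models of $\phi$ over $\mathcal{D}$, with $\tick$ added at the integers. Apply Theorem~\ref{th:expspace} with $V=2H(\phi)+3$, and then Theorem~\ref{th:collapse}.
\end{proof}

\fakepar{Bounded variability suffices.}
Although the decidable classes go well beyond bounded variability, they satisfy no additional formulas.

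\begin{corollary}\label{cor:complete}
Suppose that satisfiability of future MTL over $\Ccal$ is decidable. Then every formula of MTL with past that is satisfiable over $\Ccal$ has a model of bounded variability, not necessarily with timing in $\Ccal$.
\end{corollary}
\begin{proof}
Let $V=2H(\phi)+1$. By Theorem~\ref{th:undec}, $\Ccal\subseteq\PV(v,V,T)$ for some $v$ and $T$. Apply the last claim of Theorem~\ref{th:expspace}.
\end{proof}

\section{Discussion: Other MTL Semantics}\label{sec:other}

Under the pointwise semantics, formulas are evaluated only at events. Replacing $\psi_1\U_J\psi_2$ by $(\alpha\Rightarrow\psi_1)\U_J(\alpha\land\psi_2)$, and likewise for $\Si$, embeds this semantics into the continuous one without changing the horizon. The upper bound of Theorem~\ref{th:expspace} therefore carries over.

The proofs of Theorems~\ref{th:undec} and~\ref{th:collapse} do not, since they evaluate formulas between events. If no two events are at an integer distance, the pointwise $\Diamond_{=d}$ with $d\geq1$ is simply false. Moreover, pointwise future MTL is decidable over finite words with no bound on variability at all~\cite{OW07}. We leave the corresponding classification open. We also leave open a classification for restrictions that constrain the labels together with the timestamps.

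\section{Conclusions}

Under the continuous semantics, what makes MTL undecidable is variability that persists, at the same phases, over arbitrarily long stretches of time. Wherever it occurs, future MTL can encode tilings. Wherever a known bound excludes it at the scale of the formula, exponential space suffices, as it does for bounded variability and for bounded time. And any restriction on timing that makes future MTL decidable does the same for the whole of MSO.

\begin{thebibliography}{99}

\bibitem{AGK18}
S.~Akshay, P.~Gastin, and S.~N. Krishna.
Analyzing timed systems using tree automata.
\emph{Logical Methods in Computer Science}, 14(2), 2018.

\bibitem{AFH96}
R.~Alur, T.~Feder, and T.~A. Henzinger.
The benefits of relaxing punctuality.
\emph{Journal of the ACM}, 43(1), 1996.

\bibitem{AH93}
R.~Alur and T.~A. Henzinger.
Real-time logics: complexity and expressiveness.
\emph{Information and Computation}, 104(1), 1993.

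\bibitem{BMOW07}
P.~Bouyer, N.~Markey, J.~Ouaknine, and J.~Worrell.
The cost of punctuality.
In \emph{LICS}, 2007.

\bibitem{BMOW08}
P.~Bouyer, N.~Markey, J.~Ouaknine, and J.~Worrell.
On expressiveness and complexity in real-time model checking.
In \emph{ICALP}, 2008.

\bibitem{Buc62}
J.~R. B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem{Cou90}
B.~Courcelle.
The monadic second-order logic of graphs I: recognizable sets of finite graphs.
\emph{Information and Computation}, 85(1), 1990.

\bibitem{DS20}
A.~Dawar and A.~Sankaran.
MSO undecidability for some hereditary classes of unbounded clique-width.
arXiv:2011.02894, 2020.

\bibitem{DHV07}
D.~D'Souza, R.~Holla, and D.~Vankadaru.
On the expressiveness of TPTL in the pointwise and continuous semantics.
Manuscript, 2007.

\bibitem{FR08}
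C.~A. Furia and M.~Rossi.
MTL with bounded variability: decidability and complexity.
In \emph{FORMATS}, 2008.

\bibitem{FS}
C.~A. Furia and P.~Spoletini.
Bounded variability of metric temporal logic.
arXiv:1306.2141, 2013. Journal version in \emph{Annals of Mathematics and Artificial Intelligence}, doi:10.1007/s10472-016-9532-8.

\bibitem{HR00}
T.~A. Henzinger and J.-F. Raskin.
Robust undecidability of timed and hybrid systems.
In \emph{HSCC}, 2000.

\bibitem{HKMMP26}
H.-M. Ho, S.~N. Krishna, K.~Madnani, R.~Majumdar, and P.~Pandya.
MightyPPL: towards model checking MTL.
arXiv:2609.19073, 2026.

\bibitem{Koy90}
R.~Koymans.
Specifying real-time properties with metric temporal logic.
\emph{Real-Time Systems}, 2(4), 1990.

\bibitem{LW93}
R.~Loos and V.~Weispfenning.
Applying linear quantifier elimination.
\emph{The Computer Journal}, 36(5), 1993.

\bibitem{Loz11}
V.~V. Lozin.
Minimal classes of graphs of unbounded clique-width.
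\emph{Annals of Combinatorics}, 15(4), 2011.

\bibitem{ORW09}
J.~Ouaknine, A.~Rabinovich, and J.~Worrell.
Time-bounded verification.
In \emph{CONCUR}, 2009.

\bibitem{OW07}
J.~Ouaknine and J.~Worrell.
On the decidability and complexity of Metric Temporal Logic over finite words.
\emph{Logical Methods in Computer Science}, 3(1), 2007.

\bibitem{See91}
D.~Seese.
The structure of the models of decidable monadic theories of graphs.
\emph{Annals of Pure and Applied Logic}, 53(2), 1991.

\bibitem{vEB97}
P.~van Emde Boas.
The convenience of tilings.
In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\bibitem{Wil94}
T.~Wilke.
Specifying timed state sequences in powerful decidable logics and timed automata.
In \emph{FTRTFT}, 1994.

\end{thebibliography}

\end{document}
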